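\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dn}{\downarrow}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\begin{center}
{\bf SEMI-DIFFERENTIABILITY OF DISTANCE PENALTIES\\ FROM THE TRIANGLE INEQUALITY}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Mohammadi's analysis of penalty methods rests on the following theorem: in a Fr\'echet smooth norm on $\R^n$, the closed sets with a semi-differentiable distance function are exactly the geometrically derivable ones, and the subderivative of the distance has an explicit formula. We prove the full theorem from the triangle inequality and the compactness of closed bounded sets. The usual argument differentiates the norm along a sequence of nearest points and must then show that these gradients converge. Ours passes to the limit before differentiating, so it needs no mean value theorem, no subdifferentials and no continuity of the gradient. It uses only one two-sided derivative of the norm at each nearest point, and an example shows that this hypothesis cannot be dropped. We also derive the application to approximate stationary solutions directly, with an explicit iteration bound.\\[1ex]
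{\bf Key words.} distance function, semi-differentiability, geometric derivability, penalty methods
}

\section{Introduction}

A penalty method attacks the constrained problem
\begin{equation}\label{con}
\mbox{minimize}\;\;\varphi(x)\quad\mbox{subject to}\;\;F(x)\in X,
\end{equation}
where $X$ is closed, through the unconstrained problems
\begin{equation}\label{pen}
\mbox{minimize}\;\;f(x):=\varphi(x)+\rho\,\dist^{\alpha}(F(x);X)\quad\mbox{over}\;\;x\in\R^n.
\end{equation}
To run a descent method on \eqref{pen}, or to interpret its stationary points, one must differentiate the distance function along directions. Mohammadi \cite[Theorem~2.12]{M} showed that, for a Fr\'echet smooth norm, this can always be done outside $X$, and can be done at a point of $X$ exactly when $X$ is geometrically derivable there. We take this characterization, with its formula for the subderivative, as the main theorem of \cite{M}. Our purpose is to simplify its proof.

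The theorem has classical antecedents. Outside $X$, the formula goes back to de Mises \cite{dM} for the Euclidean norm; see Zaj\'{\i}\v{c}ek \cite{Z} for smooth norms. It is also an instance of Danskin's theorem \cite{D}, once the norm is known to be continuously differentiable. For points of $X$ see Burke, Ferris and Qian \cite{BFQ}. Both Euclidean formulas appear in \cite[Example~8.53]{RW}.

The difficult step is the lower estimate outside $X$, because the nearest point $y_t$ to $x+tw$ moves with $t$. Danskin's argument, which is the one used in \cite{M}, linearizes the norm near the moving vector $x-y_t$ and then has to control the moving gradients. We bring in a fixed point $x-sw$ on the \emph{other side} of $x$, and apply the triangle inequality to
\begin{equation}\label{id}
(s+t)(x-y)=s\,(x+tw-y)+t\,(x-sw-y).
\end{equation}
The resulting bound contains only values of the norm, so the limit $t\dn0$ is immediate.

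Section~\ref{s2} gives the definitions, the complete proof, and a comparison with earlier proofs. Section~\ref{s3}, on which that proof does not depend, treats approximate stationary solutions of \eqref{con} and their computation.

\section{First-order analysis of the distance function}\label{s2}

In this section $\|\cdot\|$ is a norm on $\R^n$ and $X\subset\R^n$ is nonempty and closed. We write
$$p(x):=\dist(x;X)=\min_{y\in X}\|x-y\|,$$
and $\proj_X(x)$ for the nonempty set of points attaining the minimum. The function $p$ is $1$-Lipschitz. The norm is \emph{Fr\'echet smooth} if it has a gradient $\xi(z)$ at every $z\ne0$.

As in \cite{RW}, the \emph{subderivative} of a function $g$ at a point $x$ where it is finite is
$$\dd g(x)(w):=\liminf_{t\dn0,\;w'\to w}\frac{g(x+tw')-g(x)}{t}.$$
When these quotients have a finite limit for every $w$, we call $g$ \emph{semi-differentiable} at $x$. The same term and notation apply to vector-valued maps.

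\begin{Definition}[\bf tangent vectors and derivability \cite{RW}]
Let $x\in X$. The \emph{tangent cone} $T_X(x)$ consists of all limits of sequences $(y_k-x)/t_k$ with $y_k\in X$ and $t_k\dn0$. A vector $u$ is \emph{derivable} if one can choose $\zeta(t)\in X$ for all small $t>0$ so that $(\zeta(t)-x)/t\to u$ as $t\dn0$. If all vectors of $T_X(x)$ are derivable, then $X$ is \emph{geometrically derivable} at $x$.
\end{Definition}

When no point is named, a property is required at every point.

\begin{Theorem}[\bf the distance function of a smooth norm {\cite[Theorem~2.12]{M}}]\label{main}
Suppose the norm is Fr\'echet smooth. For all $x,w\in\R^n$,
\begin{equation}\label{formula}
\dd p(x)(w)=\begin{cases}
\dist(w;T_X(x)), & x\in X,\\[1ex]
\min\{\la\xi(x-y),w\ra \mid y\in\proj_X(x)\}, & x\notin X.
\end{cases}
\end{equation}
In addition:
\begin{itemize}
\item[(1)] $p$ is semi-differentiable at every $x\notin X$.
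\item[(2)] $p$ is Fr\'echet differentiable at $x\notin X$ if and only if $\{\xi(x-y)\mid y\in\proj_X(x)\}$ has one element. That element is then $\nabla p(x)$.
\item[(3)] $p$ is semi-differentiable at $x\in X$ if and only if $X$ is geometrically derivable at $x$.
\item[(4)] $p$ is semi-differentiable on $\R^n$ if and only if $X$ is geometrically derivable.
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $x$ and put
$$q_t(w):=\frac{p(x+tw)-p(x)}{t},\qquad q^-(w):=\liminf_{t\dn0}q_t(w),\qquad q^+(w):=\limsup_{t\dn0}q_t(w).$$
Every $q_t$ is $1$-Lipschitz and vanishes at $0$, and so do $q^-$ and $q^+$. Hence $\dd p(x)=q^-$, and semi-differentiability at $x$ means $q^-=q^+$. Fix $w$, choose $t_k\dn0$ with $q_{t_k}(w)\to q^-(w)$, and pick $y_k\in\proj_X(x+t_kw)$.

\medskip\noindent
\emph{The case $x\notin X$.} Since $\|x+t_kw-y_k\|\to p(x)$, we may pass to a subsequence along which $y_k\to\bar y\in\proj_X(x)$. For any $s>0$, the bound $p(x)\le\|x-y_k\|$ and the triangle inequality in \eqref{id} give
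$$(s+t_k)\,p(x)\le s\,p(x+t_kw)+t_k\|x-sw-y_k\|,$$
that is,
\begin{equation}\label{key}
\frac{p(x)-\|x-y_k-sw\|}{s}\le q_{t_k}(w).
\end{equation}
Let $k\to\infty$ and then $s\dn0$. As $p(x)=\|x-\bar y\|$, we obtain the first inequality in
$$\la\xi(x-\bar y),w\ra\le q^-(w)\le q^+(w)\le\la\xi(x-y),w\ra\qquad\mbox{for all }y\in\proj_X(x).$$
The last one holds because $p(x+tw)\le\|x-y+tw\|$, with equality at $t=0$. Taking $y=\bar y$ makes all four terms equal. This proves (1) and \eqref{formula}, with the minimum attained at $\bar y$.

If $\nabla p(x)$ exists, then \eqref{formula} gives $\la\nabla p(x)-\xi(x-y),w\ra\le0$ for all $w$, so $\xi(x-y)=\nabla p(x)$ for each $y\in\proj_X(x)$. Conversely, if all these gradients equal $v$, then $q_t\to\la v,\cdot\ra$ pointwise. The common Lipschitz constant makes the convergence uniform on the compact unit sphere, which is Fr\'echet differentiability. This proves (2).

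\medskip\noindent
\emph{The case $x\in X$.} Now $q_t(u)=\min_{y\in X}\|u-(y-x)/t\|$, so the definitions read
\begin{equation}\label{zeros}
u\in T_X(x)\iff q^-(u)=0,\qquad\quad u\mbox{ is derivable}\iff q^+(u)=0.
\end{equation}
Since $q^-$ is $1$-Lipschitz, $q^-(w)\le\|w-u\|$ for all $u\in T_X(x)$. The vectors $u_k:=(y_k-x)/t_k$ satisfy $\|w-u_k\|=q_{t_k}(w)$, so they have a cluster point $\bar u\in T_X(x)$ with $\|w-\bar u\|=q^-(w)$. This proves \eqref{formula}. If $X$ is geometrically derivable at $x$, then
$$q^+(w)\le q^+(\bar u)+\|w-\bar u\|=q^-(w).$$
Conversely, if $q^-=q^+$, then every tangent vector is derivable by \eqref{zeros}. This proves (3), which together with (1) gives (4).
\end{proof}

\begin{Remark}[\bf comparison with earlier proofs]
For $x\notin X$, the proof in \cite{M} applies the mean value theorem to $\|x+t_kw-y_k\|-\|x-y_k\|$, after checking that the segment involved avoids the origin. It then bounds the gradients at the intermediate points, extracts a convergent subsequence, and identifies the limit by outer semicontinuity of the convex subdifferential.

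The shortest variant known to us replaces the mean value theorem by the subgradient inequality. It still needs $\xi(x-y_k)\to\xi(x-\bar y)$, that is, the theorem that a differentiable convex function is continuously differentiable \cite[Corollary~25.5.1]{R}. An appeal to Danskin's theorem needs the same fact. The recent treatment of the squared distance by Durand, Liang and Zhang \cite[Lemma~2.3 and Proposition~4.3]{DLZ} starts from a $C^1$ norm and a uniform first-order expansion. For the Euclidean norm one can use the convexity of $\|\cdot\|^2-p^2$, as in \cite[Theorem~1.5]{NP}, but this relies on the inner product.

Here \eqref{key} replaces all of these tools. It is the classical monotonicity of chord slopes of a convex function. Freezing a difference quotient before taking a limit is classical too; see the proof of \cite[Theorem~24.5]{R}. The simplification comes from applying that device directly to the distance, so that no statement about nearby gradients is ever needed. The upper estimate and the rescaling at points of $X$ are the standard ones, also used in \cite{M}. There we have only arranged that one vector $\bar u$ yields both the formula and the criterion.
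\end{Remark}

\begin{Remark}[\bf how much smoothness is used]
The case $x\in X$ holds for every norm. For $x\notin X$ and a given $w$, the argument uses only that $t\mapsto\|x-y+tw\|$ is differentiable at $t=0$ for each $y\in\proj_X(x)$. Under this assumption alone, it shows that $\lim_{t\dn0}q_t(w)$ exists and is the least of these derivatives. The next example shows that every failure of the assumption produces a counterexample.
\end{Remark}

\begin{Example}[\bf the two-sided derivative is needed]
Let $\|z\|=1$, and suppose that $t\mapsto\|z+tw\|$ has left and right derivatives $a<b$ at $0$. Fix $\theta\in(a,b)$ and put $t_k:=1/k!$ and $z_k:=(1+\theta t_k)z-t_kw$. By homogeneity, $\|z_k\|=1+(\theta-a)t_k+o(t_k)$. Thus there are $c>0$ and $k_0$ with $\|z_k\|\ge1+ct_k$ for $k\ge k_0$. Take
$$X:=\{-z\}\cup\{-z_k\mid k\ge k_0\},\qquad x:=0.$$
Then $X$ is compact and $\proj_X(0)=\{-z\}$. From $z_k+t_kw=(1+\theta t_k)z$ we get $q^-(w)\le\theta$.

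Now let $s_k:=\sqrt{t_kt_{k+1}}$. For large $k$ and $k_0\le j\le k$,
$$\|z_j+s_kw\|\ge1+ct_k-s_k\|w\|\ge\|z+s_kw\|.$$
For $j>k$ we have $\|z_j-z\|\le t_{k+1}\|\theta z-w\|=o(s_k)$. Hence $p(s_kw)=\|z+s_kw\|+o(s_k)$, and $q^+(w)\ge b>q^-(w)$.
\end{Example}

\section{Approximate stationary solutions}\label{s3}

We return to \eqref{con}, with $\varphi:\R^n\to(-\infty,\infty]$, $F:\R^n\to\R^m$ and a closed set $X\subset\R^m$. All norms are now Euclidean, so $\xi(z)=z/\|z\|$. Put $r(x):=p(F(x))$, so that $f=\varphi+\rho r^\alpha$. A point $x$ with $f(x)$ finite is \emph{$\ve$-stationary for $f$} if $\dd f(x)(w)\ge-\ve$ whenever $\|w\|\le1$.

\begin{Definition}[\bf approximate stationarity {\cite[Definition~4.1]{M}}]
A point $x$ is \emph{$\ve$-approximately stationary} for \eqref{con} if $r(x)\le\ve$ and, for some $\sigma\ge0$,
$$\dd\varphi(x)(w)+\sigma\,\dd p(F(x))\big(\dd F(x)(w)\big)\ge-\ve\qquad\mbox{whenever }\|w\|\le1.$$
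\end{Definition}

We keep the standing assumptions of \cite{M}:
\begin{itemize}
\item[\bf(A1)] $\varphi$ is lower semicontinuous, $F$ is semi-differentiable (hence continuous), and $x_0$ is a point with $F(x_0)\in X$ and $\varphi(x_0)<\infty$.
\item[\bf(A2)] $\varphi+\rho_0r^\alpha\ge-M$ on $\R^n$, where $M,\rho_0\ge0$ and $\alpha\ge2$.
\end{itemize}
Let $\Delta:=\varphi(x_0)+M\ge0$. As in \cite{M}, we exclude the case $\Delta=0$, in which $x_0$ already solves \eqref{con}.

\begin{Theorem}[\bf from the penalized to the constrained problem {\cite[Theorem~4.6]{M}}]\label{approx}
Assume {\rm(A1)} and {\rm(A2)}. Let $\ve>0$, $\rho\ge\rho_0+\Delta/\ve^\alpha$ and $S:=\{x\mid f(x)\le\varphi(x_0)\}$. Then:
\begin{itemize}
\item[(1)] $S$ contains a point that is $\ve$-stationary for $f$.
\item[(2)] Every such point is $\ve$-approximately stationary for \eqref{con}.
\end{itemize}
\end{Theorem}

\begin{proof}
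For (1) we use Hiriart-Urruty's finite-dimensional proof of Ekeland's principle \cite{HU}. Since $f$ is lower semicontinuous and $f\ge-M$, the function $f+\ve\|\cdot-x_0\|$ has a minimizer $\bar x$. Comparison with $x_0$ gives $\bar x\in S$. The triangle inequality gives $f(x)-f(\bar x)\ge-\ve\|x-\bar x\|$ for all $x$, so $\bar x$ is $\ve$-stationary.

For (2) we follow \cite{M}. If $x\in S$, then $(\rho-\rho_0)r(x)^\alpha\le\Delta$ by (A2), so $r(x)\le\ve$. It remains to check that
\begin{equation}\label{chain}
\dd f(x)(w)=\dd\varphi(x)(w)+\alpha\rho\,r(x)^{\alpha-1}\,\dd p(F(x))\big(\dd F(x)(w)\big).
\end{equation}
Let $t\dn0$ and $w'\to w$, so that $F(x+tw')=F(x)+tv'$ with $v'\to\dd F(x)(w)$. If $r(x)>0$, the difference quotients of $\rho r^\alpha$ converge to the last term of \eqref{chain}, by Theorem~\ref{main}(1). If $r(x)=0$, they do so as well, because $r(x+tw')^\alpha=O(t^\alpha)=o(t)$. Adding the quotients of $\varphi$ and taking the lower limit gives \eqref{chain}.
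\end{proof}

\subsection{Computing an approximate stationary point}

The \emph{subderivative method} used in \cite{M} starts at $x_0$ and has a parameter $\mu\in(0,1)$. It stops if $x_k$ is $\ve$-stationary for $f$. Otherwise it takes a minimizer $w_k$ of the lower semicontinuous function $\dd f(x_k)$ on the unit ball and sets $x_{k+1}:=x_k+\tau_kw_k$. Here $\tau_k$ is the largest $\tau\in\{1,\mu,\mu^2,\dots\}$ that passes the Armijo test
\begin{equation}\label{armijo}
f(x_k+\tau w_k)-f(x_k)<\tfrac{\tau}{2}\,\dd f(x_k)(w_k).
\end{equation}
The usual sufficient-decrease argument gives an explicit bound under the hypotheses of \cite[Theorem~4.8]{M}.

\begin{Theorem}[\bf iteration bound]\label{rate}
In the setting of Theorem~\ref{approx}, let $\alpha=2$, let $F$ have an $L_F$-Lipschitz derivative, and suppose that for some $L\ge0$
$$\varphi(x+h)\le\varphi(x)+\dd\varphi(x)(h)+\tfrac L2\|h\|^2\qquad\mbox{for all }x\in S,\ h\in\R^n.$$
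Let $K$ bound $\|\nabla F\|$ on the bounded set $\{x\in S\mid\|x-x_0\|\le2\Delta/\ve\}$, and put
$$\Lambda:=L+2\rho\big(\ve L_F+(K+L_F)^2\big).$$
Then the method stops after at most $2\Delta\max\{1/\ve,\;\Lambda/(\mu\ve^2)\}$ steps, at a point that is $\ve$-approximately stationary for \eqref{con}.
\end{Theorem}

\begin{proof}
Step $k$ lowers $f$ by more than $\tau_k\ve/2$. Hence the iterates stay in $S$ and $\sum_k\tau_k\le2\Delta/\ve$. At an iterate $x$ we therefore have $r(x)\le\ve$ and $\|\nabla F(x)\|\le K$.

Let $\|h\|\le1$ and $y\in\proj_X(F(x))$. Since $\|F(x+h)-F(x)-\nabla F(x)h\|\le L_F\|h\|^2/2$, expanding $\|F(x+h)-y\|^2$ gives
$$r(x+h)^2\le r(x)^2+2\la F(x)-y,\nabla F(x)h\ra+\big(\ve L_F+(K+L_F)^2\big)\|h\|^2.$$
Minimizing over $y$ and using \eqref{formula} and \eqref{chain}, we get $f(x+h)\le f(x)+\dd f(x)(h)+\frac\Lambda2\|h\|^2$. So at a nonterminal iterate, \eqref{armijo} holds whenever $0<\tau\le1$ and $\Lambda\tau\le\ve$. Thus $\tau_k$ exists and $1/\tau_k\le\max\{1,\Lambda/(\mu\ve)\}$. The bound on $\sum_k\tau_k$ now bounds the number of steps, and Theorem~\ref{approx}(2) applies to the last iterate.
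\end{proof}

\begin{Remark}[\bf comments on the rate]
The rate is stated as $O(\ve^{-2})$ in \cite[Theorem~4.8]{M}. Theorem~\ref{rate} gives this rate when $\Lambda$ is treated as a constant, and we do not claim it in any stronger sense. Unless $\nabla F$ is bounded on $S$, the number $K$ may depend on $\ve$. More importantly, the admissible $\rho$ grows like $\ve^{-2}$, and the factor $\rho$ cannot be removed from the bound.

To see this, let $\mu=1/2$, let $\rho\ge1$ and $1/\gamma\ge1$ be powers of two, and put $\ve:=\gamma/2$. Choose $\psi\ge-3$ with a $1$-Lipschitz derivative and $\psi(s)=-s$ for $s\le2$. On $\R^2$ take
$$\varphi(u,v):=\psi\big(\gamma(4u+3v)/5\big),\qquad F(u,v):=v,\qquad X:=\{0\},\qquad x_0:=0.$$
We may use $L=K=1$, $L_F=\rho_0=0$ and $\Delta=3$ for every $\gamma$. While the argument of $\psi$ is at most $2$, the search directions at $v=0$ and $v=3\gamma/(5\rho)$ are $(4,3)/5$ and $(4,-3)/5$, respectively. Along either one, $f$ changes by $-\gamma\tau+9\rho\tau^2/25$. So \eqref{armijo} selects $\tau_k=\gamma/\rho$, the coordinate $v$ alternates between these two values, and $\|\nabla f(x_k)\|=\gamma>\ve$.

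The argument of $\psi$ grows by at most $\gamma^2/\rho$ per step, and by at most $1$ at a trial point. The method therefore makes at least $\rho/\gamma^2=\rho/(4\ve^2)$ steps. For the admissible value $\rho=4/\ve^2$, this is $\ve^{-4}$.
\end{Remark}

\end{document}
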